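# VAPNIK–CHERVONENKIS CLASSES OF LINEAR GROWTH

Claude

*Autonomous unpublished manuscript*

A class of sets has linear growth if its shatter function and its dual shatter function are both $O(n)$. We prove that every such class can be obtained by finitely many Boolean operations from *iterated chains*. These arise from chains by finitely many rounds of lexicographic substitution and have linear growth themselves. We also prove that for every $e$ there is a class of linear growth which cannot be obtained by finitely many Boolean operations from VC classes of index at most $e$.

**Notations and definitions.** For $\mathcal F,\mathcal G\subset 2^I$ we write $\mathcal F'$ for the class of complements of members of $\mathcal F$. The classes $\mathcal F\wedge\mathcal G$, $\mathcal F\vee\mathcal G$, $\mathcal F\triangle\mathcal G$ consist of the intersections, unions and symmetric differences of a member of $\mathcal F$ with a member of $\mathcal G$. The *index* of a class is its VC dimension, and a *chain* is a class linearly ordered by inclusion. A class is *obtainable* from a collection of classes if it is contained in a class formed from finitely many of them by the operations $',\wedge,\vee$.

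Let $\pi(n)$ be the largest number of traces of $\mathcal F$ on $n$ points, and $\pi^*(n)$ the largest number of atoms into which $n$ members of $\mathcal F$ divide $I$. We say that $\mathcal F$ has *linear growth* if $\pi(n),\pi^*(n)\le Cn$ for some $C$ and all $n\ge1$.

Matrices have entries $0,1$ and may be infinite. We identify a class with the matrix whose rows are the indicator functions of its members. Thus a class is obtainable from a collection exactly when it is an entrywise Boolean function of finitely many matrices, each with rows from one class of the collection. A matrix $M$ *contains* $H$ if $H(i,j)=M(x_i,y_j)$ for some rows $x_i$ and columns $y_j$, not necessarily distinct.

Let $\mathcal C_1$ consist of the finite matrices whose rows form a chain. A finite matrix $M$ belongs to $\mathcal C_{d+1}$ if there is a finite rooted tree, with one leaf for each row and one for each column, having the following property. Each inner node $\nu$ carries a matrix $M_\nu\in\mathcal C_d$, with rows and columns indexed by the children of $\nu$, and
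$$M(x,y)=M_\nu(u,v)$$
whenever $\nu$ is the last common ancestor of $x,y$ and $u,v$ are its children leading to $x,y$. By induction, $\mathcal C_d$ is closed under transposition, complementation and passing to contained matrices, and $\mathcal C_d\subset\mathcal C_{d+1}$.

A *chain of order $d$* is a class or matrix all of whose finite submatrices are in $\mathcal C_d$. An *iterated chain* is a chain of some order. For example, take words whose letters are intervals. Put $M(x,y)=1$ if, at the first place where $x$ and $y$ differ, the letter of $x$ lies wholly to the left of the letter of $y$. This is a chain of order 2.

**Introduction.** Classes of index 1 have linear growth and admit a complete description [9]. Smoktunowicz [17] proved that they are obtainable from chains. She also answered negatively the following question of Kwapień [13]:

*Is every VC class obtainable from chains?*

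Her counterexample, the lines in the plane, has quadratic growth. She then asked whether some class of index 3 fails to be obtainable from classes of index 2. One can deduce from the counting estimates of Alon, Moran and Yehudayoff [2] that no fixed index generates all VC classes, but that argument needs classes of fast growth. For Boolean combinations of graphs in general, see [1].

This leaves open the classes that grow no faster than those of index 1. There are many of them. The neighbourhoods in graphs of bounded merge-width have linear growth [3], which covers planar graphs and graphs of bounded twin-width. The same holds for every hereditary class with at most $n!c^n$ graphs on $n$ labelled vertices [18]. The general decompositions of such systems given in [4] and [7] have a complexity that increases with the number of points. Two questions arise:

*Are the classes of linear growth obtainable from chains, or at least from classes of some fixed index? If not, what are they built from?*

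Theorem 1 shows that no fixed index suffices. Theorem 2 shows that iterated chains always suffice. So Kwapień's question has a positive answer for linear growth once chains may be iterated, and the number of iterations cannot be bounded. We also show that Theorem 2 fails if only $\pi$ is assumed linear, or if the linear bound is replaced by any $g(n)$ with $g(n)/n\to\infty$.

The proof of Theorem 1 uses a variant of the Ramsey theorems for trees of Deuber [5] and Milliken [15]. The proof of Theorem 2 works with nested partitions, in the manner of the merge sequences of Dreier and Toruńczyk [8]. Partitions into atoms, and the distinction between transient and monotone merge sequences underlying Propositions 1 and 2, appear in [6]. The checkpoints in Proposition 3 are in the spirit of the factorization argument used for Boolean dimension in [12].

**Classes not obtainable from classes of bounded index.** We first check the growth of iterated chains.

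LEMMA 1. *Chains of order $d$ have linear growth, with a constant depending only on $d$.*

Proof. The constant 2 works for $d=1$. Suppose that $C$ works for $d$, and fix $n$ columns of $M\in\mathcal C_{d+1}$. Let $T$ be the union of their paths to the root. Call a node of $T$ *special* if it is a leaf or has at least two children in $T$. There are fewer than $2n$ special nodes, and together they have fewer than $2n$ children in $T$.

Suppose that the path of a row leaves $T$ at $\nu$, and let $\nu^*$ be the first special node at or below $\nu$. The entries of the row in the chosen columns not below $\nu^*$ are determined by $\nu^*$. Its entries in the other chosen columns are all equal if $\nu\ne\nu^*$. If $\nu=\nu^*$ has $r$ children in $T$, they have at most $Cr$ possible patterns. Hence $\pi(n)\le(2C+4)n$. Transposition gives the bound on $\pi^*$. ∎

THEOREM 1. *For every $e\ge1$ there is an iterated chain, and hence a class of linear growth, which is not obtainable from classes of index at most $e$.*

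A *typed set* is a set $\Lambda$ whose finite tuples have been assigned types, finitely many for each length. We require the type of a tuple to determine which entries are equal, and to determine the type of every tuple formed from its entries. An *embedding* is a map preserving types.

We call $\Lambda$ *Ramsey* if for each finite $B\subset\Lambda$, type $\tau$ and integer $r$ there is a finite $B'\subset\Lambda$ with this property: every $r$-colouring of the tuples of type $\tau$ in $B'$ is constant on the tuples from some embedded copy of $B$.

The set $\{0,1\}$, with every tuple its own type, is Ramsey. If $\Lambda$ is Ramsey then so is $\Lambda^2$, where a tuple of pairs has the type of its concatenation.

We define types in the set $\Lambda^\omega$ of infinite words recursively. All constant tuples of a given length have one type. The *top* of a nonconstant tuple is the longest common prefix of its entries. Its type records the type of the tuple of letters following the top, together with the type of each subtuple formed by the entries sharing one such letter.

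LEMMA 2. *If $\Lambda$ is Ramsey and has at least two elements, then $\Lambda^\omega$ is Ramsey.*

Proof. Let $B\subset\Lambda$ be finite with $\#B\ge2$. A $(B,0)$-*tree* is a single word. A $(B,n+1)$-*tree* is a union of $(B,n)$-trees $T_u$, $u\in B$, such that all words of $T_u$ begin with $wg(u)$. Here $w$ is a finite word, the *root*, and $g$ is an embedding of $B$. The *nodes* of the tree are $w$ and the nodes of the $T_u$. Any two $(B,n)$-trees are isomorphic, and every finite set of words embeds in some tree.

It suffices to find, for given $\tau,B,n,r$, a pair $B',n'$ such that every $r$-colouring of the tuples of type $\tau$ in a $(B',n')$-tree is constant on some $(B,n)$-tree inside it. We use induction on the length of $\tau$.

For constant tuples a $(B,rn)$-tree works, by induction on $r$. Indeed, either one of its subtrees of height $(r-1)n$ misses the first colour, or we can choose a word of that colour in each of them.

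Now let $\tau$ be nonconstant, and let $\tau_0$ be the type of the letters following the top. We show by induction on $n$ that we can pass to a $(B,n)$-tree in which the colour of a tuple depends only on its top. This is vacuous for $n=0$. Let $(B_1,n_1)$ work for $n-1$, and let $B_2$ be given by the Ramsey property of $\Lambda$ for $B,\tau_0,r$. In a sufficiently large tree keep only the subtrees $T_u$ with $u\in B_2$.

Fix a tuple of type $\tau_0$ in $B_2$. The tuples of type $\tau$ which have the root as top and continue with these letters form a product of sets of shorter tuples of fixed types, lying in different $T_u$. Apply the hypothesis on shorter tuples to one factor at a time, colouring a tuple by the function it induces on the other factors. This shrinks the $T_u$ so that the product has one colour. Do this for each of the finitely many tuples of type $\tau_0$, starting large enough that every $T_u$ still contains a $(B_1,n_1)$-tree. Then pass to a monochromatic copy of $B$ in $B_2$, and apply the case $n-1$ to each remaining $T_u$.

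It remains to treat colourings of nodes. An $r$-coloured $(B,n_1+\dots+n_r)$-tree contains, for some $c$, a $(B,n_c)$-tree whose nodes all have colour $c$. This follows by induction on the sum, lowering $n_c$ by one for the colour $c$ of the root. ∎

Put $W_0=\{0,1\}^\omega$ and $W_{d+1}=(W_d^2)^\omega$. All these sets are Ramsey. Let $M_0(x,y)=1$ if $x$ is lexicographically greater than $y$, and $0$ otherwise. On $W_{d+1}$ put $M_{d+1}(x,x)=0$ and
$$M_{d+1}(x,y)=M_d(a,b)$$
if the first letters in which $x$ and $y$ differ are $(a,b')$ and $(a',b)$, respectively. The tree of prefixes shows that $M_d$ is a chain of order $d+1$.

A matrix on $W_d\times W_d$ is *canonical* if each entry depends only on the type of the pair. The $M_d$ are canonical. If $N$ is canonical on $W_{d+1}$, we write $N(a,b';a',b)$ for its value on words first differing in the letters $(a,b')$ and $(a',b)$.

Fix distinct letters $u,v$ of the alphabet of $W_d$. Let $\theta$ be the type of a pair of words first differing in $u,v$, and put $a^*=uuu\ldots$, $b^*=vvv\ldots$ For canonical $N$ on $W_{d+1}$ define
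$$\partial N(x,y)=N(uvx,b^*;a^*,uvy).$$
This matrix is canonical and is contained in $N$. Also $\partial M_{d+1}=M_d$.

Call $(a,b',a',b)$ *standard* if $(a,b')$ and $(a',b)$ have type $\theta$, the word $b'$ branches off from the other three first, and $a'$ branches off strictly later while $a$ and $b$ still agree. The type of a standard quadruple is determined by that of $(a,b)$, so for such quadruples
$$N(a,b';a',b)=\partial N(a,b).\tag{1}$$
Call $N$ *inert* if (1) holds for every quadruple of distinct words in which $(a,b')$ and $(a',b)$ have type $\theta$.

LEMMA 3. *Suppose that $N$ is not inert. Then either $N$ contains every matrix formed by adding one row to a finite matrix contained in $\partial N$, or the same holds with "column" in place of "row".*

Proof. Take a quadruple witnessing that $N$ is not inert, and prefix $uv$ to all four words. Then $(a,b^*,a^*,b)$ is standard. Hence
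$$N(a,b^*;a',b)\ne N(a,b^*;a^*,b)\quad\text{or}\quad N(a,b';a',b)\ne N(a,b^*;a',b).$$
Consider a matrix $(\partial N(x_i,y_j))$. Below, a letter stands for any word beginning with it.

In the first case let $w$ be a prefix of $b$ but not of $a,a',a^*,b^*$. Take the rows $(wx_i,b^*)$ and the columns $(\alpha_j,wy_j)$, with $\alpha_j\in\{a',a^*\}$. All the resulting quadruples are standard, so the entries are $\partial N(x_i,y_j)$ for every choice of the $\alpha_j$. The additional row $(a,b^*)$ has entries $N(a,b^*;\alpha_j,b)$, and the choice of the $\alpha_j$ lets us prescribe these freely.

In the second case let $w$ be a prefix of $a$ but not of $b,b',a',b^*$. Take the rows $(wvx_i,\beta_i)$, with $\beta_i\in\{b',b^*\}$, and the columns $(wa^*,wvy_j)$. Again the quadruples are standard. The additional column $(a',b)$ has the freely prescribed entries $N(a,\beta_i;a',b)$. ∎

Proof of Theorem 1. Let $H$ be the matrix with $n=e+1$ columns and all $m=2^n$ possible rows. Put $q=(m+n)mn$. We show that $M_q$ is the required class.

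First we choose the letters $u,v$ defining $\partial$ at each level $d<q$, together with pairs $P_d^0,P_d^1$ of distinct words of $W_d$. Start with $P_0^0=(0^\omega,1^\omega)$ and $P_0^1=(1^\omega,0^\omega)$. If $P_d^\gamma=(x,y)$ and $u,v$ have been chosen at level $d$, let $P_{d+1}^\gamma$ be a pair of words beginning with $(uvx,b^*)$ and $(a^*,uvy)$. Then $N(P_{d+1}^\gamma)=\partial N(P_d^\gamma)$ for all canonical $N$, and $M_d(P_d^\gamma)=\gamma$.

Divide the levels into $m+n$ consecutive blocks of length $mn$. At the start of a block take distinct words $x_1,\dots,x_m,y_1,\dots,y_n$ of the current $W_d$. Each level $d$ of the block treats one entry $(i,j)$ of $H$. Let $u,v$ be the first letters in which the current $x_i,y_j$ differ, and replace the words by words of $W_{d+1}$ as follows:

- $x_k$, for $k\ne i$, becomes a word beginning with $(uvx_k,b^*)$;
- $y_l$, for $l\ne j$, becomes a word beginning with $(a^*,uvy_l)$;
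- $x_i,y_j$ become the two words of $P_{d+1}^{H(i,j)}$, each preceded by the letter $(uvx_i,uvy_j)$.

The new words are distinct, and all their first letters are pairs of type $\theta$. Suppose that $N$ is inert and $N(P_{d+1}^\gamma)=\gamma$ for $\gamma=0,1$. Then the matrix of $N$ on the new words is the matrix of $\partial N$ on the old ones, with the entry $(i,j)$ set to $H(i,j)$.

Assume now that $M_q=f(N_1,\dots,N_k)$, where no $N_s$ contains $H$. By the Ramsey property, every finite subset of $W_q$ has a copy on which all the $N_s$ depend only on types. There are finitely many $k$-tuples of canonical matrices, so one of them occurs for all finite subsets. We may therefore assume that the $N_s$ are canonical.

Some $N_s$ takes different values at $P_q^0$ and $P_q^1$. Complementing it if necessary, we obtain a canonical $N^{(q)}$ which does not contain $H$ and satisfies $N^{(q)}(P_q^\gamma)=\gamma$. Put $N^{(d)}=\partial N^{(d+1)}$. None of these matrices contains $H$, and $N^{(d)}(P_d^\gamma)=\gamma$.

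If $N^{(d+1)}$ were inert for every $d$ in some block, the words at the end of that block would exhibit $H$. So at least $m+n$ of the matrices are not inert. Hence the first alternative of Lemma 3 occurs at least $m$ times, or the second at least $n$ times. In either case we can build $H$ inside $N^{(q)}$, row by row or column by column. This is a contradiction. ∎

**Deriving classes of linear growth from iterated chains.** We turn to the positive result.

THEOREM 2. *For every $C$ there are $d,k$ such that every class $\mathcal F$ with $\pi(n),\pi^*(n)\le Cn$ for all $n\ge1$ satisfies*
$$\mathcal F\subset\mathcal G_1\triangle\dots\triangle\mathcal G_k$$
*for some chains $\mathcal G_1,\dots,\mathcal G_k$ of order $d$.*

By compactness it suffices to write each finite submatrix as a sum modulo 2 of $k$ members of $\mathcal C_d$. Let $V$ be the disjoint union of its rows and columns. Extend it to a symmetric matrix $M$ on $V$, with zeros on the two diagonal blocks.

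We say that $z$ *separates* $x$ from $y$ if $M(z,x)\ne M(z,y)$. By symmetry, this means that the rows $x,y$ differ at $z$. An *$S$-atom* is a maximal set no two points of which are separated by an element of $S\subset V$. After increasing $C$ to a larger integer, every nonempty $S$ has at most $C\#S$ atoms. All constants in the proof depend only on $C$.

We need a form of Haussler's packing lemma [10], and recall Chazelle's proof of it (see [14]).

LEMMA 4. *There is an integer $D\ge1$ with the following property. Let $U\subset V$ have at least two elements, and let $V$ carry nonnegative weights of total at most $4C\#U$. Then for some distinct $x,y\in U$ the elements separating $x$ from $y$ have total weight at most $D$.*

Proof. The index of $M$ is at most a constant $v$. Put $N=\#U$ and normalize the weights to a probability. Let $\eta$ be the least probability of separating two distinct elements of $U$. A random sample of $r=\lfloor N/(2C)\rfloor+1$ elements maps $U$ into $\{0,1\}^r$. Give each vertex of this cube the number of its preimages as multiplicity, and each edge the smaller multiplicity of its ends.

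A subset of the cube of index at most $v$ spans at most $v$ edges per vertex [11]. Applying this to the level sets of the multiplicity, we see that the edges have total multiplicity at most $vN$.

Any $r-1$ sample points divide $U$ into at most $N/2$ groups. If the remaining point splits a group of size $b$ into sizes $b_1,b_2$, the group contributes $\min(b_1,b_2)\ge b_1b_2/b$. This has mean at least $\eta(b-1)/2$. Thus $r\eta N/4\le vN$, and $D=32vC^2$ works. ∎

PROPOSITION 1. *There are a constant $K$ and an enumeration of $V$ with the following property. Let $\mathcal P_t$ be the partition of $V$ into the atoms of the first $t$ elements. For each $t$ and $A\in\mathcal P_t$ there is a function $\mu_{t,A}:V\to\{0,1\}$, constant on each member of $\mathcal P_t$, from which every row $x\in A$ differs on at most $K$ members of $\mathcal P_t$.*

Proof. Put
$$C_1=C^2+2C+2,\quad h=8C_1,\quad L=D^2C_1,$$
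$$K_1=2^{h+1}L,\quad K_2=K_1+2hD,\quad \varepsilon=2^{-h-1}.$$
The constant $K\ge8$ is chosen below. We start with $S=V$ and remove one element at a time. Write $m=\#S$, and let $\delta_S(x,y)$ be the number of $S$-atoms on which the rows $x,y$ differ. We maintain the following data.

(i) A shrinking set $Z$ containing one element $z_A$ of each $S$-atom $A$. An element $x$ dropped from $Z$ receives a successor $x^+$, which lies in the same atom and is not dropped at that step. We write $Z_x$ for the set $Z$ just before that step. At most $K_1$ elements of $Z_x$ separate $x$ from $x^+$.

(ii) A rooted forest of height at most $h$, with nodes labelled by elements of $V$ and at most two children per node. The roots are labelled bijectively by $S$. The childless nonroots, called *leaves*, are labelled bijectively by $Z$. An element *cuts* an edge if it separates the labels of its ends. Each edge is cut by at most $D$ elements of $Z$, and each element of $Z$ cuts at most $L$ edges.

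(iii) For $x\in A$ let $\varphi(x)$ be the label of the root above the leaf $z_A$. Then $\delta_S(x,\varphi(x))\le K$.

Initially we drop from $Z=V$ all but one element of each atom, and make the leaf $z$ the only child of the root $z$. The row $\varphi(z_A)$ is constant on $S$-atoms, so by (iii) it can serve as $\mu_{m,A}$. For $m\le3$ any function constant on atoms will serve. It therefore suffices to perform a step when $m\ge4$.

Call an atom *saturated* if it contains an $x$ with $\delta_S(x,\varphi(x))>K-K_2$. We claim that, for a suitable $K$, (i) and (ii) imply that at most $\varepsilon m$ atoms are saturated.

Let $\sigma(u)$ be the number of atoms containing some $y\notin Z$ such that $u\in Z_y$ and $u$ separates $y$ from $y^+$. For every $U\subset V$,
$$\sum_{u\in U}\sigma(u)\le K_1C(m+\#U).\tag{2}$$
To see this, list the pairs $(y,y^+)$ of each atom in the order of dropping. For each $u\in U$ counting that atom, mark the first pair separated by $u$. Then $u\in Z_y$ for this pair, so no pair is marked more than $K_1$ times. Regard the marked pairs as edges between $(S\cup U)$-atoms. They contain no cycle, since the last pair of a cycle would be separated by an element separating none of the others. This gives (2).

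Next,
$$\delta_S(x,x^+)\le K_1+\sigma(x)+\sigma(x^+).\tag{3}$$
Indeed, suppose that $y$ separates $x$ from $x^+$ and lies in an atom counted by neither $\sigma(x)$ nor $\sigma(x^+)$. If $y\notin Z_x$, then $x,x^+\in Z_y$, so neither of them separates $y$ from $y^+$. Hence $y^+$ also separates $x$ from $x^+$. Continuing, we reach one of the at most $K_1$ separating elements of $Z_x$.

Similarly, the row $z_A$ is constant on each atom not counted by $\sigma(z_A)$. It differs from the row $\varphi(z_A)$ at no more than $hD$ elements of $Z$. Thus
$$\delta_S(z_A,\varphi(z_A))\le hD+\sigma(z_A).\tag{4}$$

Put $\sigma_A=\max_{u\in A}\sigma(u)$. By (2), $\sum_A\sigma_A=O(m)$. Choose $x_A\in A$ maximizing $r_A=\delta_S(x_A,z_A)$. Let $U$ contain one element of each atom of $S\cup Z\cup\{x_A\}_A$, so that $\#U=O(m)$.

For each $A$ we can choose $r_A$ elements of $U$, in different $S$-atoms, which separate $x_A$ from $z_A$. Follow the sequence $x_A,x_A^+,\dots,z_A$. The number of chosen elements separating the current term from $z_A$ goes from $r_A$ to $0$, and by (3) it changes by at most $K_1+2\sigma_A$ at a time. So $A$ contains at least $r_A/(K_1+2\sigma_A)$ atoms of $S\cup U$. Hence
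$$\sum_A \frac{r_A}{K_1+2\sigma_A}=O(m).$$
None of these bounds involves $K$. By Markov's inequality, $\sigma_A$ and $r_A$ are bounded by a constant for all but $\varepsilon m$ atoms. By (4), the claim holds for $K$ large enough.

We now perform the step. After each change of the forest we erase the nonroots that have no leaf of $Z$ at or below them.

*Freeze* the trees containing a leaf $z_A$ with $A$ saturated. Together they have at most $m$ nodes. Suppose that two distinct unfrozen nonroots have one child each and have labels in the same $Z$-atom. Transfer the child of the deeper one to the other, breaking a tie arbitrarily. This preserves (ii) and reduces the number of nodes, so we repeat it as long as possible.

At the end there are at most $C\#Z$ unfrozen nonroots with one child, and at most $\#Z$ nodes with two children. Since $\#Z\le Cm$, the forest has at most $C_1m$ nodes.

Exclude the following elements $s\in S$:

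- the roots of frozen trees, at most $\varepsilon m$ in number;
- the roots of trees of height $h$, at most $m/8$ in number;
- those for which some two saturated atoms are separated by no element of $S$ except $s$.

Choosing one pair of atoms for each $s$ of the third kind gives an acyclic graph, so there are at most $\varepsilon m$ of these. At least $m/2$ elements remain.

At most $DC_1m/L=m/D$ elements of $Z$ cut $L$ edges. Give these weight $D+1$, the other elements of $Z$ weight $1$, and all other elements weight $0$. Lemma 4 yields distinct remaining $s,s'$ separated by at most $D$ elements of $Z$, none of which cuts $L$ edges. Make the roots $s,s'$ the children of a new root labelled $s'$, and put $S'=S\setminus\{s\}$. The forest satisfies (ii) for $S'$ and the old $Z$.

Suppose that distinct $z,z'\in Z$ now lie in one $S'$-atom, and that $w\in Z$ separates them. The label of the root above the leaf $w$ does not separate them. So $z$ or $z'$ cuts an edge on the path from that leaf to its root. There are at most $2L$ such edges, each with at most $2^h$ leaves below it. Thus at most $K_1$ elements of $Z$ separate $z$ from $z'$. At least one of $z,z'$ came from an unsaturated atom. Drop it, with the other as its successor. Doing this for all such pairs restores (i) and (ii).

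In a saturated atom $\varphi$ has not changed. Elsewhere the old and new values of $\varphi(x)$ are elements of $S$ separated by at most $hD+K_1+hD=K_2$ elements of the old $Z$. Their distance $\delta_S$ is therefore at most $K_2$. Since $\delta_{S'}\le\delta_S$, (iii) is preserved. ∎

We call $t$ the *time*, and write $[x]_t$ for the member of $\mathcal P_t$ containing $x$. Let $E_t(x)$ be the set of members of $\mathcal P_t$ on which the row $x$ differs from $\mu_{t,[x]_t}$. Let $\Delta_t(x,x')$ be the set of members on which the rows $x,x'$ differ. If $[x]_t=[x']_t$, then
$$\#\Delta_t(x,x')\le2K,\qquad E_t(x)\triangle E_t(x')\subset\Delta_t(x,x')\subset E_t(x)\cup E_t(x').\tag{5}$$
A sequence $T_t\subset\mathcal P_t$ is *hereditary* if each member of $T_{t+1}$ lies in a member of $T_t$. The sequences $E_t(x)$ need not be hereditary, so we replace them.

PROPOSITION 2. *There are a constant $w$ and hereditary sequences $T_t(x)$, $x\in V$, with $\#T_t(x)\le w$, such that $\Delta_t(x,x')\subset T_t(x)\cup T_t(x')$ whenever $[x]_t=[x']_t$.*

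Proof. We prove the following statement by induction on $p$.

Let $B_0\in\mathcal P_{t_0}$, and assign to each $x$ a time $\eta(x)$. Suppose that for $t_0\le t\le\eta(x)$ at most $p$ members of $E_t(x)$ are proper subsets of $B_0$. Call $x'$ a *companion* of $x$ at time $t$ if $[x']_t=[x]_t$ and $t\le\eta(x),\eta(x')$. Then there are hereditary sequences $(T_t(x))_{t\ge t_0}$, each term consisting of at most $w_p$ subsets of $B_0$, with this property: for companions $x,x'$ at time $t\ge t_0$, each member of $\Delta_t(x,x')$ inside $B_0$ belongs to $T_t(x)\cup T_t(x')$.

The proposition is the case $p=K$, $t_0=0$, $\eta\equiv\#V$. For $p=0$ take $T_t(x)=\{B_0\}\cap\mathcal P_t$ and use (5).

Let $p\ge1$. Say that $x$ is *full in $B$* at time $\tau$ if $p$ members of $E_\tau(x)$ are proper subsets of $B$. For $x$ with $\eta(x)\ge t_0$ define $t_0<t_1<\dots\le\eta(x)$ as follows. The time $t_{j+1}$ is the least $t\in(t_j,\eta(x)]$ for which there is a set $\beta_j\in\mathcal P_{t_j}$, $\beta_j\subset B_0$, such that every companion of $x$ at time $t$ is full in $\beta_j$ at some time in $(t_j,t]$.

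Let $z_j$ be the first companion of $x$ at time $t_j$ in a fixed ordering of $V$. Companions at time $t$ have the same $t_j\le t$ and the same corresponding $z_j$. Let $Q_j(x)$ consist of those $B\in\mathcal P_{t_j}$ inside $B_0$ on which the row $x$ differs from some row $z_i$ with $i\ge j$. We claim that
$$\#Q_j(x)\le(2K+1)R,\qquad R=(2K+1)^3.\tag{6}$$

By (5), each $z_i$ contributes at most $2K$ sets. So it suffices to show that if $x'$ is a companion of $x$ at time $t_{j+R}$, then inside $B_0$ their rows differ only on $\beta_j\cup\dots\cup\beta_{j+R-1}$. Suppose that they differ at a point $y\in B_0$ outside this union.

For $j\le i<j+R$ take $\tau\in(t_i,t_{i+1}]$ at which $x$ is full in $\beta_i$. Then $E_\tau(x)$ has no further members inside $B_0$. Hence $[y]_\tau\notin E_\tau(x)$, and so $[y]_\tau\in E_\tau(x')$. Since $E_\tau(x')$ has at most $p$ members inside $B_0$, it misses some $\Gamma_i\in E_\tau(x)$ with $\Gamma_i\subsetneq\beta_i$. The two rows differ on $\Gamma_i$, and the row $x'$ is constant there. Exchanging $x$ and $x'$, we obtain $\Gamma_i'\subsetneq\beta_i$, also from a time in $(t_i,t_{i+1}]$, on which the rows differ and the row $x$ is constant.

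Each of these sets contains one of the at most $2K$ members of $\Delta_{t_{j+R}}(x,x')$. So there are indices $i_1<\dots<i_{2K+2}$ for which the $\Gamma_i$ have a common point and the $\Gamma_i'$ have a common point. It follows that $\beta_{i_2}\subset\Gamma_{i_1}\cap\Gamma'_{i_1}$. Both rows are therefore constant on $\beta_{i_2}$, with different values. But
$$\beta_{i_2}\supsetneq\Gamma_{i_2}\supset\beta_{i_3}\supsetneq\Gamma_{i_3}\supset\dots\supset\beta_{i_{2K+2}},$$
so $\beta_{i_2}$ contains at least $2K+1$ members of $\mathcal P_{t_{j+R}}$. This contradicts (5) and proves (6).

Let $f_j=t_{j+1}-1$, or $f_j=\eta(x)$ if $t_j$ is the last term. For $B\in\mathcal P_{t_j}$ inside $B_0$, reduce each $\eta(x')$ so that it stops just before the first time after $t_j$ at which $x'$ is full in $B$, if that happens by time $\eta(x')$. The inductive hypothesis gives sequences $T^{t_j,B}$, which we fix once for each pair $(t_j,B)$. By the minimality of $t_{j+1}$, the element $x$ has a companion $x^B$ at time $f_j$ whose reduced time is at least $f_j$.

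For $t_j\le t\le f_j$ let $T_t(x)$ consist of the members of $\mathcal P_t$ containing a member of $Q_{j+1}(x)$ (none if $t_j$ is last) and, for each $B\in Q_j(x)$, of:

(a) the members of $T_t^{t_j,B}(x^B)$;

(b) the members of $\Delta_t(x,x^B)$ inside $B$;

(c) the members of $\Delta_t(x,x')$ inside $B$, for all companions $x'$ at time $t$ with $B\notin Q_j(x')$.

For $t>\eta(x)$ put $T_t(x)=\emptyset$.

All the rows $x'$ in (c) agree with $z_j$ on $B$, so (c) contributes at most $2K$ sets. Thus $w_p=(2K+1)R(w_{p-1}+4K+1)$ bounds $\#T_t(x)$. The sequence is hereditary on each interval $[t_j,f_j]$. It is hereditary between intervals because $T_{t_{j+1}}(x)\subset Q_{j+1}(x)$.

Finally, let $x,x'$ be companions at a time $t\in[t_j,f_j]$, and let $\Gamma\in\Delta_t(x,x')$ lie in $B\in\mathcal P_{t_j}$, $B\subset B_0$. One of the rows differs from $z_j$ on $B$, say $B\in Q_j(x)$. If $B\notin Q_j(x')$, then $\Gamma$ is covered by (c). Otherwise it belongs to one of
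$$\Delta_t(x,x^B),\qquad\Delta_t(x^B,x'^B),\qquad\Delta_t(x'^B,x'),$$
and is covered by (b) or (a). ∎

A *cell* is a triple $(t,A,B)$ with $A,B\in\mathcal P_t$. Its *time* is $t$, its *rows* are the elements of $A$, and its *columns* are the elements of $B$. Cells form a rooted tree under inclusion, with one level for each time. We count a cell among its own ancestors.

For a set $\Omega$ of cells, let $M_\Omega(x,y)$ be the parity of the number of its members having row $x$ and column $y$. Write $\Omega(x)$ for the set of members having row $x$. We say that $\Omega$ has *row width* at most $p$ if, for all $x$ and $s$, the members of $\Omega(x)$ have at most $p$ different ancestors of time $s$. Column width is defined symmetrically.

PROPOSITION 3. *For all $p,q$ there are $d,k$ such that $M_\Omega$ is a sum modulo 2 of $k$ members of $\mathcal C_d$ whenever $\Omega$ has row width at most $p$ and column width at most $q$.*

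Proof. We use induction on $p+q$. If $pq=0$ then $\Omega$ is empty. Call a set of cells *good* if it satisfies the conclusion with $d,k$ bounded in terms of $p,q$. A disjoint union of boundedly many good sets is good.

Define the *row checkpoints* $0=a_0<a_1<\dots$ of $x$ as follows. The time $a_{i+1}$ is the least $t$ such that the members of $\Omega(x)$ with times in $(a_i,t]$ lying below some one cell of time $a_i$ have $p$ different ancestors of one time $s\ge a_i$. If there is no such $t$, read $a_{i+1}=\infty$ below. The bound on the row width and the minimality of $a_{i+1}$ give two properties.

(A) All members of $\Omega(x)$ of time at least $a_{i+1}$ have the same ancestor of time $a_i$.

(B) The members of $\Omega(x)$ with times in $(a_i,a_{i+1})$ lying below a given cell of time $a_i$ have at most $p-1$ ancestors of any one time.

The checkpoints up to time $t$ depend only on $[x]_t$. We may therefore speak of the row checkpoints of a cell, meaning those not later than its time. Column checkpoints are defined in the same way, using $q$.

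We first observe that any subset of $\Omega$ whose members all have the same number $i+1$ of row checkpoints is good. For each $x$, list $\Omega(x)$ by time, breaking ties by a fixed ordering of cells. Number the at most $p$ ancestors of time $a_i$ in order of first appearance. The number given to the ancestor of a cell is the same for all rows $x$ of that cell. Divide the subset into $2p$ pieces according to this number, and according to whether the time of the cell equals $a_i$.

If the time exceeds $a_i$, the piece has row width at most $p-1$ by (B), and the inductive hypothesis applies. Otherwise each row occurs in at most one cell of the piece. Order $V$ so that all members of all $\mathcal P_t$ are intervals. Each row of the matrix of the piece is then the indicator of an interval, so this matrix is a sum of two members of $\mathcal C_1$. This proves the observation.

By the observation and its transpose, we may set aside the cells with only one row checkpoint or only one column checkpoint. For any other $\rho\in\Omega$, let $\alpha(\rho)$ and $\beta(\rho)$ be its penultimate row and column checkpoints. By symmetry it suffices to treat a set of cells with $\alpha(\rho)\le\beta(\rho)$.

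The *anchor* of such a cell is its ancestor of time $\alpha(\rho)$. The set $\Omega_\nu$ of these cells with anchor $\nu$ is good, by the observation. If $\rho,\rho'$ share a row or a column and $\rho$ is not later than $\rho'$, then (A) or its transpose shows that the anchor of $\rho$ is an ancestor of $\rho'$. Hence

(C) cells sharing a row or a column have comparable anchors.

Let an anchor $\nu$ have row checkpoints $a_0,\dots,a_i$, so that its time is $a_i$. Let $\ell(\nu)$ be the number of intervals $[a_j,a_{j+1})$, $j<i$, containing one of its column checkpoints. Colour $\nu$ by $(i\bmod2,\ \ell(\nu)\bmod4)$, and from now on keep only the cells whose anchors have one fixed colour. We claim:

(D) Let $\nu$ be a proper ancestor of $\nu'$, both being anchors. Let $\rho\in\Omega_\nu$, and let $\rho'$ be anchored at or below $\nu'$. If $\rho,\rho'$ share a row or a column, then $\rho$ is earlier than $\nu'$.

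Write $a_j$ for the row checkpoints of $\nu'$, and let $\nu$ have time $a_i$. By the colouring, $a_{i+2}$ is not later than $\nu'$. The cell $\rho$ has exactly $i+2$ row checkpoints. So if it shares a row with $\rho'$, it is earlier than $a_{i+2}$.

Suppose that they share a column $y$. If $b<b'$ are consecutive checkpoints of $y$ with $a_{i+2}\le b$ and $b'$ not later than $\rho'$, then $\rho$ is earlier than $b'$. Indeed, otherwise the transpose of (A) gives $\rho,\rho'$ a common ancestor of time $b$, which has at least $i+3$ row checkpoints.

If $\ell(\nu')\ge\ell(\nu)+4$, there are such $b,b'$ earlier than $\nu'$, and (D) follows. Otherwise $\ell(\nu')=\ell(\nu)$, and $y$ has no checkpoint from the time of $\nu$ until just before that of $\nu'$. Each of $\rho,\rho'$ has two column checkpoints not earlier than its anchor. Thus the first two checkpoints $b<b'$ of $y$ from the time of $\nu'$ onwards are not later than either cell. This contradicts the preceding paragraph, and (D) is proved.

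Form a tree from the anchors, ordered by ancestry, with a new root on top. Let $X_\nu$ and $Y_\nu$ be the sets of rows and columns of the cells anchored at or below $\nu$. By (C), the anchors $\nu$ with $x\in X_\nu$ form a path. Attach the row $x$ as a leaf to the lowest of them, or to the root if there are none. Attach the columns in the same way.

By (D), in the matrix $M_{\Omega_\nu}$ all rows of $X_{\nu'}$ coincide, and all columns of $Y_{\nu'}$ coincide, for each anchor $\nu'$ strictly below $\nu$. Let $x,y$ have last common ancestor $\nu$. Only $\nu$ and the anchors above it contribute to their entry. Those strictly above contribute a constant depending on $\nu$. The contribution of $\nu$ is $M_{\Omega_\nu}(x,y)$, which depends only on the children of $\nu$ leading to $x,y$.

So the matrix needed at each node is a sum of boundedly many members of some $\mathcal C_{d'}$, with $d'$ bounded. Treating the summands separately, we express the whole matrix as a sum of boundedly many members of $\mathcal C_{d'+1}$. ∎

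Proof of Theorem 2. Take the sequences of Proposition 2. Add to $T_t(x)$ the at most $K$ members of $\mathcal P_t$ on which the row $x$ is not constant. The sequences remain hereditary. At the final time all rows are constant on atoms and the rows within an atom coincide, so there we may take $T_t(x)=\emptyset$.

Give the cell $(t,A,B)$ a value as follows.

- If $B\notin T_t(x)$ for some $x\in A$, use the constant value of the row $x$ on $B$.
- If $A\notin T_t(y)$ for some $y\in B$, use the constant value of the row $y$ on $A$.
- Otherwise use $0$.

These prescriptions are consistent. Two choices of $x$, or two choices of $y$, agree by Proposition 2. A choice of $x$ and a choice of $y$ both give $M(x,y)$. At the final time the values are the entries of $M$.

Let $\Omega$ consist of the cells whose value differs from that of their parent, together with the root if its value is $1$. Then $M=M_\Omega$.

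If $(t,A,B)\in\Omega(x)$ and $t\ge1$, then the member of $\mathcal P_{t-1}$ containing $B$ belongs to $T_{t-1}(x)$. Otherwise the cell and its parent would both take their value from the row $x$. Each member of $\mathcal P_{s-1}$ contains at most two members of $\mathcal P_s$. By heredity, $\Omega$ therefore has row width at most $2(w+K)$. The same holds for columns, and Proposition 3 completes the proof. ∎

The growth assumptions in Theorem 2 cannot be relaxed in either of the obvious ways.

PROPOSITION 4. *There is a class not obtainable from iterated chains which satisfies $\pi(t)\le6t+1$. If $g(t)/t\to\infty$, there is also such a class with $\pi(t),\pi^*(t)=O(g(t))$.*

Proof. On $N\ge2$ given rows and columns in all, there are at most $N^{c_dN}$ members of $\mathcal C_d$. This follows by induction, since the tree can be taken to have fewer than $2N$ nodes. Hence there are at most $N^{c(k)N}$ Boolean functions of $k$ members of $\mathcal C_k$.

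In each case, for fixed $j$ and arbitrarily large $n$, we construct at least $n^{jn/3}$ matrices on the same at most $2n$ rows and columns. Taking $j$ large, we can choose one which is not a Boolean function of $k$ members of $\mathcal C_k$. The disjoint union of these choices over all $k$ is not obtainable from iterated chains.

For the first assertion we use a construction of Pyber, Rödl and Szemerédi [16]. Take $n$ points, with $n$ a large $10^j$-th power. For each $i\le j$ place every point independently in one of $N_i=n^{1-10^{-i}}$ sets, chosen uniformly.

Fix $t$ points. The levels with $N_i\le t$ have at most $2t$ sets in all. The first level with $N_i>t$ has at most $t/2$ sets containing two of the points. At every later level $t/N_i\le(t/n)^{0.9}$. So the probability that $2t$ placements at these later levels land in a set already occupied by one of the $t$ points is at most $2^{jt}(t/n)^{1.8t}$. Multiplied by $\binom nt$ and summed over $t<N_j$, this tends to $0$.

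Thus at least half of the $\prod_iN_i^n\ge n^{0.9jn}$ outcomes have at most $6t$ nonempty traces on every $t$ points. This bound is preserved by disjoint unions.

For the second assertion choose $\gamma$ with $g(t)\ge jt$ for all $t\ge\gamma$. Consider bipartite graphs on $n+n$ vertices with degrees at most $j$ and no cycle of length at most $2\gamma$. For large $n$, such a graph with fewer than $jn/2$ edges can be extended by an edge in at least $n^2/8$ ways. There are therefore at least $(n/(4j))^{\lfloor jn/2\rfloor}\ge n^{jn/3}$ such graphs.

On $s$ vertices of one side, the neighbourhoods have at most $2s$ nonempty traces if $s\le\gamma$, because the edges at these vertices form a forest. They always have at most $js$ nonempty traces. Hence in the disjoint union $\pi(t),\pi^*(t)\le1+\max(2t,g(t))$. ∎

Lemma 1 and Theorems 1 and 2 together give the following.

COROLLARY. *A class is obtainable from classes of linear growth if and only if it is obtainable from iterated chains. No collection of classes of bounded index, and in particular no fixed order of iterated chains, generates all classes of linear growth.*

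Remark. The class constructed in Theorem 1 may have index much larger than $e$. We do not know whether a class of linear growth and of index exactly $e+1$ can take its place for every $e$.

REFERENCES

[1] S. Adenwalla, S. Braunfeld, J. Sylvester and V. Zamaraev, *Boolean combinations of graphs*, arXiv:2412.19551.

[2] N. Alon, S. Moran and A. Yehudayoff, *Sign rank versus VC dimension*, arXiv:1503.07648.

[3] M. Bonamy and C. Geniet, *χ-boundedness and neighbourhood complexity of bounded merge-width graphs*, arXiv:2504.08266.

[4] É. Bonnet, J. Duron, J. Sylvester and V. Zamaraev, *Adjacency labeling schemes for small classes*, arXiv:2409.04821.

[5] W. Deuber, *A generalization of Ramsey's theorem for regular trees*, J. Combin. Theory Ser. B 18 (1975), 18–23.

[6] K. Drabik, M. Dumas, C. Geniet, J. Nowakowski, M. Pilipczuk and S. Toruńczyk, *Variants of merge-width and applications*, arXiv:2602.23867.

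[7] J. Dreier, N. Mählmann, R. McCarty, M. Pilipczuk and S. Toruńczyk, *Neighborhood complexity and radius-1 merge-width in monadically dependent graph classes*, arXiv:2607.10941.

[8] J. Dreier and S. Toruńczyk, *Merge-width and first-order model checking*, in: Proc. 57th ACM Symposium on Theory of Computing, 2025.

[9] R. M. Dudley, *Uniform Central Limit Theorems*, Cambridge University Press, 1999.

[10] D. Haussler, *Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension*, J. Combin. Theory Ser. A 69 (1995), 217–232.

[11] D. Haussler, N. Littlestone and M. K. Warmuth, *Predicting {0,1}-functions on randomly drawn points*, Inform. and Comput. 115 (1994), 248–292.

[12] G. Joret, P. Micek, M. Pilipczuk and B. Walczak, *Cliquewidth and dimension*, arXiv:2308.11950.

[13] S. Kwapień, *On maximal inequalities for sums of independent random variables*, in: XIII Jubileuszowy Zjazd Matematyków Polskich, Referaty, Wydawnictwa PTM, 1994 (in Polish).

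[14] J. Matoušek, *Geometric Discrepancy*, Springer, 1999.

[15] K. R. Milliken, *A Ramsey theorem for trees*, J. Combin. Theory Ser. A 26 (1979), 215–237.

[16] L. Pyber, V. Rödl and E. Szemerédi, *Dense graphs without 3-regular subgraphs*, J. Combin. Theory Ser. B 63 (1995), 41–54.

[17] A. Smoktunowicz, *A remark on Vapnik–Chervonienkis classes*, Colloq. Math. 74 (1997), 93–98.

[18] J. Sylvester, V. Zamaraev and M. Zhukovskii, *Small classes have linear neighbourhood complexity*, arXiv:2611.15299.
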